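# A SHORT PROOF OF THE VALIDITY OF THE OVERSMOOTHED LOCAL BOOTSTRAP UNDER STRONG MIXING

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the theorem of Paparoditis and Politis (2000) on the local bootstrap for kernel estimators of a conditional expectation given $m$ lagged values. We keep their moment, density and mixing conditions and their assumption of a (nondegenerate) normal limit. Suppose that the smoothing bandwidth $h$ and the resampling width $b$ satisfy $b\to0$, $Tb^{2m}\to\infty$ and $h/b\to0$. A short argument then shows that the bootstrap is consistent if and only if an explicit nonrandom sequence tends to zero. No derivative is estimated, and neither a covering argument nor the asymptotic bias formula is used. The part of the original theorem with nonvanishing bias follows in full, even for kernels that are only Lipschitz. The undersmoothed part is false as printed, as two examples show. We prove it when $h/b\to0$ and the density and the conditional expectation are twice continuously differentiable, and we prove its centered version without these additions.

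*Key words and phrases*: Local bootstrap, kernel regression, strong mixing, oversmoothing, Fourier inversion.

## 1. Introduction

Consider observations $X_1,\dots,X_T$ from a strictly stationary real process. Fix lags $0\le i_1<\dots<i_m$ and put $Y_t=(X_{t-i_1},\dots,X_{t-i_m})$. For a Borel function $\psi$, the conditional expectation $g(z;\psi)=E(\psi(X_{t+1})\mid Y_t=z)$ has the kernel estimator

$$\hat g_a(z;\psi)=\frac{\sum_j\psi(X_{j+1})K_a(z-Y_j)}{\sum_jK_a(z-Y_j)},\qquad K_a=a^{-m}K(\cdot/a). \tag{1.1}$$

Sums over $j$ run through the $n=T-i_m-1$ indices $i_m<j<T$. We fix a function $\phi$ and a point $x$, and omit the argument $\psi$ when $\psi=\phi$. The object of interest is the law of

$$R_T=\lambda\{\hat g_h(x)-g(x)\},\qquad \lambda=\sqrt{Th^m}.$$

Paparoditis and Politis (2000), cited below as PP, approximate this law by keeping each $Y_j$ and redrawing its successor from a kernel estimate of the conditional distribution, with a second bandwidth $b$. Most of the work in their Theorem 2.1 concerns the bootstrap bias. They expand the random function $\hat g_b$ to second order and prove four limit relations, one of which is the uniform consistency of its second derivatives. They then match the result with a bias formula quoted from the literature.

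The purpose of this note is to show that these steps can be dispensed with. On a window of radius $b$ around $x$, the random error of $\hat g_b$ is uniformly $O_P((Tb^m)^{-1/2})$. If $h/b\to0$, this is already negligible compared with $1/\lambda$. Hence $\hat g_b$ can be replaced by a nonrandom function before anything is expanded, and what remains is one application of Taylor's formula.

This proves part ii) of PP's theorem in full. Part i), on undersmoothing, cannot be proved as printed, because its hypotheses allow both a kink in $g$ and, for $m=1$, the choice $b=h$. Either can make the bootstrap inconsistent. We determine exactly when its conclusion holds provided $h/b\to0$, a condition that PP's hypotheses imply whenever $m\ge2$.

Several ingredients come from earlier work. From PP we keep the decomposition of the bootstrap statistic into its conditional mean and a sum of conditionally independent terms. Oversmoothed pilot estimators were used by Härdle and Marron (1991). The condition $h/b\to0$ appears, with further restrictions, in the analyses of residual and wild bootstraps by Ferraty *et al.* (2010) and Krebs (2018) for functional data, and by Friedrich *et al.* (2020) for trends. Bounding the supremum of a kernel estimator by Fourier inversion is the device of Parzen (1962) and Bierens (1983), which we also apply on a shrinking window. The division of covariances into short, medium and long lags is standard; cf. Masry and Tjøstheim (1995) and Hansen (2008). For residual and wild resampling it is known that the bootstrap bias stays random when $b=h$; see Hall and Horowitz (2013) and Cavaliere *et al.* (2025).

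Section 2 contains the assumptions and results, and Section 3 the two counterexamples. After a summary in Section 4, all proofs are given in Section 5.

## 2. Assumptions and bootstrap approximations

The conditions are numbered as in PP, and we retain only the parts that we use.

(A1) $\{X_t\}$ is strictly stationary and $E|\phi(X_t)|^s<\infty$ for some $s>8$.

(A2) i) The conditional density $f(\cdot\mid y)$ of $Y_t$ given $X_{t+1}=y$ is bounded and Lipschitz, uniformly in $y$. The density $f(z)=Ef(z\mid X_{t+1})$ of $Y_t$ is positive at $x$.

ii) The conditional densities of $(Y_t,Y_{t+l})$ given $(X_{t+1},X_{t+l+1})$, for $l>i_m+1$, have a common bound.

(A3) $h\to0$ and $Th^m\to\infty$.

(A4) $K$ is a symmetric Lipschitz probability density of product form that vanishes outside $[-1,1]^m$.

(A5) The strong mixing coefficients satisfy $\sum_{k\ge N}\alpha(k)^{1-2/s}=O(1/N)$.

(A6) $R_T-ER_T\Rightarrow\mathcal N(0,\sigma^2)$, where $\sigma^2=\{g(x;\phi^2)-g(x)^2\}\int K^2/f(x)>0$.

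The next condition is used only where it is mentioned.

(A7) $f$ and $gf$ are twice continuously differentiable near $x$.

Given the data, the local bootstrap draws the variables $X^*_{j+1}$ independently, assigning to $X_{l+1}$ a probability proportional to $K_b(Y_j-Y_l)$. With a star marking conditioning on the data, this means that

$$E^*\psi(X^*_{j+1})=\hat g_b(Y_j;\psi). \tag{2.1}$$

The bootstrap statistic is

$$R_T^*=\lambda\Big\{\sum_jw_j\phi(X^*_{j+1})-\hat g_b(x)\Big\},\qquad w_j=\frac{K_h(x-Y_j)}{\sum_lK_h(x-Y_l)}. \tag{2.2}$$

We put $0/0=0$, and $X^*_{j+1}=X_{j+1}$ if all its resampling weights vanish. The proofs show that the denominators that matter are positive with probability tending to one. For the resampling width we assume

(A8) $b\to0$ and $Tb^{2m}\to\infty$.

Let $d_0$ be the supremum distance between distribution functions, and put $d_T=d_0\{\mathcal L(R_T),\mathcal L^*(R_T^*)\}$. The population version of kernel smoothing is the linear operator

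$$S_au=\frac{K_a*(uf)}{K_a*f},$$

which is defined near $x$ for small $a$. With $I$ the identity, set

$$D_T=\lambda\,[(S_h-I)(S_b-I)g](x). \tag{2.3}$$

This is the change in the normalized smoothing bias when $g$ is replaced by $S_bg$. Below, $\Phi$ is the standard normal distribution function.

**THEOREM 2.1.** *Assume* (A1)–(A6) *and* (A8).

i) $d_0\{\mathcal L(R_T-ER_T),\mathcal L^*(R_T^*-E^*R_T^*)\}\to0$ *in probability.*

ii) *If $h/b\to0$, then*

$$d_T=2\Phi\Big(\frac{|D_T|}{2\sigma}\Big)-1+o_P(1).$$

*In this case $d_T\to0$ in probability if and only if $D_T\to0$.*

iii) *We have $D_T=O(\lambda h)$, and under* (A7) *we have $D_T=o(\lambda h^2)$.*

For the bandwidths considered by PP this gives the following.

**COROLLARY 2.1.** *Assume* (A1)–(A6) *and let $b\asymp T^{-\delta}$.*

i) *Let $T^{1/2}h^{(m+4)/2}\to0$ and $0<\delta<1/\{m(m+2)\}$. If $m=1$, assume also that $h/b\to0$. Then $d_T\to0$ in probability if and only if $D_T\to0$. This is the case under* (A7), *and also when $Th^{m+2}\to0$.*

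ii) *Let $T^{1/2}h^{(m+4)/2}\to C_h>0$ and $0<\delta<1/(m+2)^2$, and assume* (A7). *Then $d_T\to0$ in probability.*

Part ii) of the corollary is PP's Theorem 2.1 ii). Their part i) asserts $d_T\to0$ under the first sentence of i) alone, and Section 3 refutes this. Their argument for that part discards the bias term. What it then yields is the centered statement, which Theorem 2.1 i) covers with no added hypothesis.

*Remark* 2.1. We read three points in PP's hypotheses as their proof requires.

- The limiting variance is positive. This is needed to pass from weak convergence to $d_0$.
- Their condition $b=O(T^{-\delta})$ denotes an exact order. Otherwise $b$ could be so small that no resampling takes place.
- The integrals in their (A7) ii), assumed there to be Lipschitz, are the first and second derivatives of $f$ and $gf$. They make this identification after their (5.14).

With these readings, each of our conditions follows from its counterpart in PP.

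*Remark* 2.2. PP's part ii) requires $K\in C^2$. We do not, so Epanechnikov's kernel, which they use in their numerical work, is covered. Theorem 2.1 also allows more resampling widths. For $m=1$ and $h\asymp T^{-1/5}$ it gives consistency under (A1)–(A7) for all $0<\delta<1/5$, instead of $0<\delta<1/9$.

## 3. Examples

Take $m=1$, $Y_t=X_t$, $x=0$ and $\phi=\operatorname{sgn}$, and let $K$ be any kernel satisfying (A4). Let $f$ be the standard normal density and $\gamma$ a Lipschitz function with $|\gamma|\le1/2$, $\gamma(0)=0$ and $\int\gamma f=0$. Consider the stationary Markov chain that moves from $z$ to $y$ with density

$$f(y)\{1+\gamma(z)\operatorname{sgn}y\}. \tag{3.1}$$

Its marginal density is $f$, and $g=\gamma$. We choose $h=T^{-1/4}$, so that $Th^5\to0$. Both examples satisfy the hypotheses of PP's Theorem 2.1 i). This and the claims below are verified at the end of Section 5.

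*Example* 1. Let $\gamma(z)=|z|$ near zero and $b=T^{-1/10}$. Then $h/b\to0$, but $d_T\to1$ in probability. The true bias has order $h$, and the bootstrap misses it.

*Example* 2. Let $\gamma=0$, so that the data are i.i.d. normal, and let $b=h$. Then (A7) holds and $D_T=0$. Nevertheless

$$d_T\Rightarrow2\Phi\Big(\frac{|W|}{2\sigma}\Big)-1,\qquad W\sim\mathcal N\Big(0,\frac1{f(0)}\int(K*K-K)^2\Big).$$

The limit is almost surely positive, since $K*K$ has twice the variance of $K$ and therefore differs from it.

## 4. Conclusions

Under (A1)–(A6) and (A8), the local bootstrap reproduces the centered law of the estimator, so only its location is at issue. The condition $h/b\to0$ removes the random error in the location. The nonrandom error is $D_T$, which vanishes in the limit under (A7) when $Th^{m+4}$ is bounded. The examples show that neither oversmoothing nor smoothness can simply be omitted. Among PP's bandwidths, our criterion leaves out only the case $m=1$, $h/b\not\to0$. There we prove the centered statement and show by example that the uncentered one can fail.

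## 5. Proofs

Lemma 5.1 is a variance bound, and Lemma 5.2 converts it into uniform bounds for $\hat g_b$. The theorem is then reduced to a conditional central limit theorem (Lemma 5.3) and the evaluation of two means (Lemma 5.4).

Let $U_a=x+[-a,a]^m$, and write $\psi\in L^p$ if $E|\psi(X_t)|^p<\infty$. For $\psi\in L^1$ put

$$r_\psi(z)=E\{\psi(X_{t+1})f(z\mid X_{t+1})\},\qquad \hat r_a(z;\psi)=\frac1n\sum_j\psi(X_{j+1})K_a(z-Y_j),$$

and let $\hat f_a=\hat r_a(\cdot;1)$. By (A2) i), $r_\psi$ is bounded and Lipschitz. Moreover $r_1=f$, $g(\cdot;\psi)=r_\psi/f$ and $E\hat r_a(\cdot;\psi)=K_a*r_\psi$. For a bounded, possibly complex, Borel function $u$ define

$$\nu(\psi,u)=\frac1n\sum_j(\xi_j-E\xi_j),\qquad \xi_j=\psi(X_{j+1})u(Y_j).$$

The only fact about mixing that we use is Davydov's inequality; see Doukhan (1994, Section 1.2.2). If real variables $\xi,\xi'$ generate $\sigma$-fields with mixing coefficient $\alpha$, and $p>2$, then $|\operatorname{Cov}(\xi,\xi')|\le8\alpha^{1-2/p}\|\xi\|_p\|\xi'\|_p$.

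**LEMMA 5.1.** *Assume* (A1), (A2) *and* (A5), *and let $|u|\le1$. The following bounds hold with $C$ independent of $u$, $a$ and $T$.*

i) *If $\psi\in L^4$, then $E|\nu(\psi,u)|^2\le C/T$.*

ii) *If $\psi\in\{1,\phi\}$, $0<a\le1$ and $u=0$ outside $U_a$, then $E|\nu(\psi,u)|^2\le Ca^m/T$.*

PROOF. We may take $u$ real. Put $q=i_m+1$ and $c_l=|\operatorname{Cov}(\xi_j,\xi_{j+l})|$, so that $E|\nu(\psi,u)|^2\le2n^{-1}\sum_{l\ge0}c_l$.

i) Since $\alpha$ is nonincreasing, (A5) gives $N\alpha(2N)^{1-2/s}=O(1/N)$. Thus $\alpha(k)^{1/2}=O(k^{-s/(s-2)})$ is summable. Now $c_l\le C$ for $l\le q$, and Davydov's inequality gives $c_l\le C\alpha(l-q)^{1/2}$ for $l>q$.

ii) By (A2) i), both $E|\xi_j|$ and $E\xi_j^2$ are at most $Ca^m$. Hence $c_l\le Ca^m$ for all $l$. For $l>q$, conditioning on $(X_{j+1},X_{j+l+1})$ and using (A2) ii) gives $c_l\le Ca^{2m}$, while Davydov's inequality gives $c_l\le C\alpha(l-q)^{1-2/s}$. Use these three bounds for $l\le q$, for $q<l\le q+N$ and for $l>q+N$ respectively, with $N=\lceil a^{-m}\rceil$. Then

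$$\sum_lc_l\le C(a^m+Na^{2m}+N^{-1})\le Ca^m.\qquad\square$$

We note what this says about the weights $w_j$, under (A3) and (A4). By Lemma 5.1 ii), $\hat f_h(x)$ and $h^mn^{-1}\sum_jK_h^2(x-Y_j)$ have variances $O(\lambda^{-2})$. Their means tend to $f(x)$ and $f(x)\int K^2$. So, with probability tending to one, the $w_j$ are probability weights on $\{j:Y_j\in U_h\}$, and

$$\hat f_h(x)\xrightarrow{P}f(x),\qquad\max_jw_j=O_P(\lambda^{-2}),\qquad\lambda^2\sum_jw_j^2\xrightarrow{P}\frac{\int K^2}{f(x)}. \tag{5.1}$$

Furthermore, for nonrandom functions $u=u_T$ bounded on $U_h$,

$$\lambda\Big\{\sum_jw_ju(Y_j)-S_hu(x)\Big\}=O_P\Big(\sup_{U_h}|u-u(x)|\Big). \tag{5.2}$$

Indeed, $v=\{u-S_hu(x)\}K_h(x-\cdot)$ satisfies $Ev(Y_t)=0$, so the left side equals $\lambda\nu(1,v)/\hat f_h(x)$. Since $|v|\le Ch^{-m}1_{U_h}\sup_{U_h}|u-u(x)|$, Lemma 5.1 ii) applies.

**LEMMA 5.2.** *Assume* (A1)–(A5) *and* (A8). *Then*

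i) $\sup_{U_h}|\hat g_b(\cdot;\psi)-g(x;\psi)|\to0$ *in probability for every $\psi\in L^4$;*

ii) $\sup_{U_b}|\hat g_b-S_bg|=O_P((Tb^m)^{-1/2})$.

PROOF. Each factor of $K$ is Lipschitz with compact support, so it and its derivative are square integrable. By Plancherel's identity and the Cauchy–Schwarz inequality, its Fourier transform is integrable. Hence $K(v)=\int e^{\mathrm i\omega\cdot v}\kappa(\omega)\,d\omega$ with $\int|\kappa|<\infty$, and

$$\hat r_b(z;\psi)-K_b*r_\psi(z)=b^{-m}\int e^{\mathrm i\omega\cdot z/b}\,\nu(\psi,u_\omega)\,\kappa(\omega)\,d\omega,\qquad u_\omega(y)=e^{-\mathrm i\omega\cdot y/b}. \tag{5.3}$$

The modulus of the right side is at most

$$b^{-m}\int|\nu(\psi,u_\omega)|\,|\kappa(\omega)|\,d\omega, \tag{5.4}$$

which does not depend on $z$.

i) By Lemma 5.1 i) and (A8), the mean of (5.4) is $O(b^{-m}T^{-1/2})=o(1)$. Also $K_b*r_\psi=r_\psi(x)+O(h+b)$ on $U_h$. Thus $\hat r_b(\cdot;\psi)\to r_\psi(x)$ uniformly on $U_h$, in probability. Divide by the case $\psi=1$.

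ii) For $z\in U_b$, the function $K_b(z-\cdot)$ vanishes outside $U_{2b}$. So (5.3) remains true on $U_b$ with $u_\omega1_{U_{2b}}$ in place of $u_\omega$. By Lemma 5.1 ii), the mean of (5.4) is then $O((Tb^m)^{-1/2})$ for $\psi=1$ and $\psi=\phi$. The claim follows on taking the ratio, because $K_b*r_\phi$ is bounded and $K_b*f\to f(x)>0$ uniformly on $U_b$. $\square$

PROOF OF THEOREM 2.1. Weak convergence to a continuous law implies convergence in $d_0$. By (A6) and Lemma 5.3 below, both centered laws therefore approach $\mathcal N(0,\sigma^2)$ in $d_0$, which proves i).

Two normal laws with variance $\sigma^2$ whose means differ by $v$ are at distance $H(v)=2\Phi(|v|/(2\sigma))-1$. Since $d_0$ is invariant under a common translation,

$$d_T=H(E^*R_T^*-ER_T)+o_P(1). \tag{5.5}$$

If $h/b\to0$, Lemma 5.4 below gives $E^*R_T^*-ER_T=D_T+o_P(1)$. As $H$ is Lipschitz, ii) follows.

For iii), fix a small cube $U$ centered at $x$ and write $D_T=\lambda(S_h-I)e_b(x)$, where

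$$e_b=S_bg-g=\frac{K_b*r_\phi}{K_b*f}-\frac{r_\phi}{f}.$$

The denominators stay away from zero on $U$, and convolution with $K_b$ increases neither supremum norms nor Lipschitz constants. So the $e_b$ are uniformly Lipschitz on $U$, and $D_T=O(\lambda h)$.

If $f$ and $u$ are in $C^2(U)$, apply Taylor's formula to $v=\{u-u(x)\}f$. Since $v(x)=0$ and $K$ is symmetric, only the remainder contributes, and

$$|(S_h-I)u(x)|=\frac{|K_h*v(x)|}{K_h*f(x)}\le Ch^2\|u\|_{C^2(U)}. \tag{5.6}$$

Under (A7), $K_b*f\to f$ and $K_b*r_\phi\to r_\phi$ in $C^2(U)$, because convolution commutes with differentiation. Hence $\|e_b\|_{C^2(U)}\to0$, and (5.6) gives $D_T=o(\lambda h^2)$. $\square$

**LEMMA 5.3.** *Under* (A1)–(A6) *and* (A8), $d_0\{\mathcal L^*(R_T^*-E^*R_T^*),\mathcal N(0,\sigma^2)\}\to0$ *in probability.*

PROOF. By (2.1), $R_T^*-E^*R_T^*$ is the sum of the conditionally independent, centered variables $\lambda w_j\{\phi(X^*_{j+1})-\hat g_b(Y_j)\}$. Put $p=s/4>2$, so that $\phi$, $\phi^2$ and $|\phi|^p$ lie in $L^4$. By Lemma 5.2 i) and (5.1), the conditional variance of the sum is

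$$\lambda^2\sum_jw_j^2\{\hat g_b(Y_j;\phi^2)-\hat g_b(Y_j)^2\}\xrightarrow{P}\sigma^2,$$

and the conditional absolute moments of order $p$ add up to at most

$$2^p\lambda^p(\max_jw_j)^{p-1}\sup_{U_h}\hat g_b(\cdot;|\phi|^p)=O_P(\lambda^{2-p})=o_P(1).$$

Every subsequence has a further subsequence along which both limits hold almost surely. Along it, Lyapunov's central limit theorem gives the assertion almost surely. $\square$

**LEMMA 5.4.** *Under* (A1)–(A6) *and* (A8),

$$ER_T=\lambda(S_h-I)g(x)+o(1).$$

*If also $h/b\to0$, then*

$$E^*R_T^*=\lambda(S_h-I)S_bg(x)+o_P(1).$$

PROOF. Put $\beta_T=\lambda(S_h-I)g(x)$ and $\mu_T=ER_T-\beta_T$. The variable

$$L_T=\lambda\{\hat r_h(x;\phi)-S_hg(x)\hat f_h(x)\}/f(x)$$

has mean zero, and its variance is bounded by Lemma 5.1 ii). When $\hat f_h(x)>0$ we have $R_T-\beta_T=L_Tf(x)/\hat f_h(x)$, so $R_T-\beta_T=L_T+o_P(1)$ by (5.1). Thus (A6) says that $L_T-\mu_T\Rightarrow\mathcal N(0,\sigma^2)$. Since $L_T$ is tight, $\mu_T$ is bounded. Then $L_T-\mu_T$ has bounded second moments, so its mean $-\mu_T$ converges to the mean of the limit, which is zero.

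For the second assertion, note that $U_h\subset U_b$ eventually. By (2.1) and Lemma 5.2 ii),

$$\begin{aligned}E^*R_T^*&=\lambda\Big\{\sum_jw_j\hat g_b(Y_j)-\hat g_b(x)\Big\}+o_P(1)\\&=\lambda\Big\{\sum_jw_jS_bg(Y_j)-S_bg(x)\Big\}+O_P\big((h/b)^{m/2}\big)+o_P(1).\end{aligned}$$

On $U_h$, the values of $S_bg$ are averages of $g$ over subsets of $U_{2b}$, so they equal $g(x)+O(b)$. Now apply (5.2) with $u=S_bg$. $\square$

PROOF OF COROLLARY 2.1. In both parts $2m\delta<1$, which gives (A8), and $h=O(T^{-1/(m+4)})$. In part ii), and in part i) with $m\ge2$, we have $\delta<1/(m+4)$ and hence $h/b\to0$. Apply Theorem 2.1 ii) and iii), noting that $\lambda h^2=T^{1/2}h^{(m+4)/2}$ and $\lambda h=(Th^{m+2})^{1/2}$. $\square$

This completes the proof of the positive results. The rest of the section concerns only the counterexamples.

VERIFICATION OF THE EXAMPLES. *The hypotheses.* The $k$-step transition density of (3.1) is $f(y)\{1+\rho^{k-1}\gamma(z)\operatorname{sgn}y\}$, where $\rho=\int\gamma f\operatorname{sgn}$ satisfies $|\rho|\le1/2$. So $\alpha(k)\le2^{-k}$. Also, the joint density of up to four distinct $X_t$ lies between fixed positive multiples of the product of the marginals, and $f(z\mid y)=f(z)\{1+\gamma(z)\operatorname{sgn}y\}$. This gives (A1), (A2) and (A5). PP impose (A2) ii) at lag $l=1$ as well. There $Y_{t+1}=X_{t+1}$ is a conditioning variable and must be omitted for a density to exist, and the bound then holds too.

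To check (A6), put $\varepsilon_j=\operatorname{sgn}X_{j+1}-\gamma(X_j)$. For a bounded Borel function $J$ with compact support,

$$M_T(J):=\lambda^{-1}\sum_j\varepsilon_jJ(X_j/h)\Rightarrow\mathcal N\Big(0,f(0)\int J^2\Big). \tag{5.7}$$

Indeed, the summands are martingale differences bounded by $C/\lambda\to0$. Their conditional variances add up to $\lambda^{-2}\sum_j\{1-\gamma^2(X_j)\}J^2(X_j/h)$, which tends in probability to $f(0)\int J^2$ by Lemma 5.1 ii). These two facts suffice for the martingale central limit theorem (Hall and Heyde (1980), Corollary 3.1).

Let $A_T=\hat g_h(0)-S_hg(0)$. By (5.1), (5.2) with $u=\gamma$, and (5.7),

$$\lambda A_T=M_T(K)/f(0)+o_P(1)\Rightarrow\mathcal N(0,\sigma^2).$$

As $|A_T|\le2$, it follows that $EA_T^2\to0$. Since $E\{A_T\hat f_h(0)\}=0$, we get

$$EA_T\,E\hat f_h(0)=-\operatorname{Cov}(A_T,\hat f_h(0))=o(1/\lambda).$$

Hence $\lambda EA_T\to0$, and (A6) holds.

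*Example* 1. Here $\lambda(S_h-I)g(0)\sim\lambda h\int|v|K(v)\,dv\to\infty$. For $r=f$ and $r=gf$, the function $K_b*r$ has a bounded first derivative and the continuous second derivative $(K_b)'*r'=O(1/b)$. Thus $\|S_bg\|_{C^2(U)}=O(1/b)$, and (5.6) gives

$$\lambda(S_h-I)S_bg(0)=O(\lambda h^2/b)=O(T^{-1/40}).$$

So $D_T\to-\infty$, and Theorem 2.1 ii) gives $d_T\to1$ in probability.

*Example* 2. Here $r_\phi=0$ and $b=h$. Write $\hat r=\hat r_h(\cdot;\phi)$. The proof of Lemma 5.2 ii) shows that, uniformly for $z\in U_h$,

$$\lambda\hat g_h(z)=\frac{\lambda\hat r(z)}{f(0)}+o_P(1),\qquad\lambda\hat r(z)=\int e^{\mathrm i\omega z/h}\zeta_T(\omega)\kappa(\omega)\,d\omega,$$

where $E|\zeta_T(\omega)|^2\le C$. Put

$$\theta_T(\omega)=\sum_jw_je^{\mathrm i\omega X_j/h}-\int K(v)e^{\mathrm i\omega v}dv.$$

Then $|\theta_T|\le2$, and $\theta_T(\omega)\to0$ in probability for each $\omega$, by (5.2) and the continuity of $f$. The Cauchy–Schwarz inequality and dominated convergence give

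$$\lambda E\Big|\sum_jw_j\hat r(X_j)-K_h*\hat r(0)\Big|\le\int E|\theta_T(\omega)\zeta_T(\omega)|\,|\kappa(\omega)|\,d\omega\to0.$$

Consequently

$$E^*R_T^*=\frac{\lambda\{K_h*\hat r(0)-\hat r(0)\}}{f(0)}+o_P(1)=\frac{M_T(K*K-K)}{f(0)}+o_P(1)\Rightarrow W.$$

Since $ER_T\to0$ by Lemma 5.4, the claim follows from (5.5). $\square$
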